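# Sharp Penalty Thresholds for Biconvex Low-Rank Matrix Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— A low-rank semidefinite program (SDP) becomes biconvex when its variable is written as $XY^\top$ and a Courant penalty is placed on $X-Y$. For general losses, the known conditions that force $X=Y$ depend on the computed point or on the initialization. We show that one explicit finite penalty forces $X=Y$ at every stationary point, for every transpose-invariant convex loss whose low-rank problem is bounded below. No smoothness is needed. For smooth losses, we then determine two worst-case thresholds exactly. The first governs stationary points and is independent of the factor rank. The second governs local minimizers of a symmetrized loss and gives the exact tradeoff between penalty, rank and condition number. Quadratic examples show that neither threshold can be lowered.**

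***Index Terms*— Biconvex optimization, Burer–Monteiro factorization, exact penalty, low-rank matrix learning, semidefinite programming.**

## I. Introduction

Kernel learning, metric learning and matrix completion all lead to a semidefinite program (SDP)

$$\min_{Z\succeq 0}\tilde f(Z) \tag{1}$$

with a convex loss $\tilde f$ and an $n\times n$ positive semidefinite (PSD) variable. When a low-rank solution is expected, (1) is commonly replaced by the Burer–Monteiro problem [2]

$$\min_{U\in\mathbb R^{n\times r}} h(U)\equiv\tilde f(UU^\top). \tag{2}$$

Hu and Kwok [1] proposed to solve instead

$$\min_{X,Y\in\mathbb R^{n\times r}}F(X,Y)\equiv\tilde f(XY^\top)+\frac\gamma2\|X-Y\|^2 \tag{3}$$

with $\gamma>0$. This objective is convex in each factor, which makes it suitable for block coordinate descent [3].

The main assertion of [1] is that a finite $\gamma$ already gives $X=Y$ at convergence. The size of this $\gamma$ matters, because a large penalty shortens the block steps. Later work [4]–[6] gives conditions that can be tested at a computed point, or that hold on the sublevel set of a starting point. To our knowledge, it leaves two questions unanswered. For a general convex loss, does some finite penalty work at all stationary points? And how large must it be?

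We answer these questions as follows. Let $Z^*$ solve (1), and let $r^*=\operatorname{rank}Z^*$ and $G^*=\nabla\tilde f(Z^*)$.

1) For every transpose-invariant convex loss such that (2) is bounded below, an explicit finite penalty gives (2) and (3) the same stationary points, local minimizers and global minimizers (Theorem 1).

2) If the loss is $L$-smooth and $\mu$-strongly convex, with $\mu=0$ allowed, the stationary points agree whenever
$$\gamma>\frac12\|G^*\|_2+\frac{L-\mu}4\|Z^*\|$$
(Theorem 2).

3) For a symmetrized loss, we find the corresponding threshold for local minimizers at every rank (Theorem 3). For $r\ge r^*$, the condition is
$$\gamma>\frac12\|G^*\|_2+\frac{\|Z^*\|}{4}\sqrt{\frac{[r^*(L-\mu)^2-4r\mu^2]_+}{r^*+r\mu/L}}.$$

4) The last two thresholds are optimal for all values of their parameters (Theorem 4).

Section II discusses earlier exactness results. Section III states our theorems, Section IV applies them to two learning problems, and Section V concludes. All proofs are in the Appendix.

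*Notation:* We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. The space of symmetric matrices is $\mathbb S^n$. Also, $\operatorname{sym}Z=(Z+Z^\top)/2$ and $[x]_+=\max\{x,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## II. Related Work: Exactness of the Courant Penalty

Theorem 1 of [1] compares $\gamma$ with quantities computed from the iterates. Theorem 2 of [1] requires $\gamma>\frac14\min\{L^X,L^Y\}$, where $L^X$ and $L^Y$ are blockwise smoothness constants of $f(X,Y)=\tilde f(XY^\top)$, uniform in the other block.

This uniformity is very restrictive. Replacing $Y$ by $sY$ multiplies the smoothness constant of $f(\cdot,Y)$ by $s^2$, so a uniform constant exists only if $f$ is affine in each block. Nor can one use the constants at the limit point. For $n=r=1$, $\tilde f(z)=\frac12(z+1)^2$ and $\gamma=3/8$, the point $(1/2,-1/2)$ is stationary, although both constants there equal $1/4$.

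The closest subsequent work is that of Hu [4]. It refines a criterion, credited there to a 2026 paper of Hu *et al.*, by which a stationary point with loss subgradient $G$ has $X=Y$ if

$$2\gamma>\lambda_{\max}(\operatorname{sym}G). \tag{4}$$

Here $G$ depends on the point, and hence on $\gamma$. If $\tilde f$ is $L$-smooth and bounded below by $f_*$ on all of $\mathbb R^{n\times n}$, then [4] also shows that

$$2\gamma>\sqrt{2L\,(h(X_0)-f_*)} \tag{5}$$

suffices on the sublevel set of a starting point $(X_0,X_0)$. Point-dependent conditions were obtained for regularized least squares by Yang *et al.* [6], and earlier for symmetric nonnegative factorization by Zhu *et al.* [7].

Guarantees covering all stationary points are known for particular losses. These include losses with a uniform upper bound on the gradient, least squares on fully observed blocks [4], and a LogDet model [5]. On the other hand, [4] constructs a smooth, coercive, nonconvex loss for which no finite penalty works. Theorem 1 shows that convexity excludes this behavior.

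A separate line of work asks when factorized problems have no spurious local minima. For (2), Zhang [8] proved this when $r\ge r^*$ and $r>\frac14(L/\mu-1)^2r^*$. Nuclear-norm analogues appear in [9] and [10]. Theorem 3 also covers the regime in which spurious minima exist. Its proof borrows from Ouyang *et al.* [9] the idea of reducing a curvature inequality to a matching of two spectra, a device that goes back to Hoffman and Wielandt [11].

## III. Exact Penalty Thresholds

### A. Stationary Points of (3)

The following assumption is in force throughout.

*Assumption 1:* The function $\tilde f:\mathbb R^{n\times n}\to\mathbb R$ is convex, and $\tilde f(Z)=\tilde f(Z^\top)$ for all $Z$.

Invariance can always be arranged by using $\tilde f(\operatorname{sym}Z)$, which changes neither (1) nor (2).

A pair $(X,Y)$ is *stationary* for (3) if some $G\in\partial\tilde f(XY^\top)$ satisfies

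$$GY+\gamma(X-Y)=0,\qquad G^\top X-\gamma(X-Y)=0. \tag{6}$$

Likewise, $U$ is stationary for (2) if $GU=0$ for some symmetric $G\in\partial\tilde f(UU^\top)$. For differentiable losses, these conditions say that the gradients vanish. Local minimizers are stationary by the chain rule [12, Ths. 10.1 and 10.6]. Since $\partial\tilde f(UU^\top)$ is convex and closed under transposition, $(U,U)$ is stationary for (3) exactly when $U$ is stationary for (2).

*Definition 1:* The penalty is *exact for stationary points* if the stationary points of (3) are precisely the pairs $(U,U)$ with $U$ stationary for (2). Exactness for local minimizers and for global minimizers is defined in the same way.

We use the variables

$$S=\frac{X+Y}2,\quad D=\frac{X-Y}2,\quad d=\|D\|^2,\quad A=DS^\top-SD^\top.$$

Then $A$ is skew-symmetric, and

$$Z\equiv XY^\top=SS^\top-DD^\top+A,\qquad F=\tilde f(Z)+2\gamma d. \tag{7}$$

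*Lemma 1:* At a stationary point of (3), the following hold.

(a) $\langle G,Z\rangle=-2\gamma d$.

(b) If $\tilde f$ is $\mu$-strongly convex on $\mathbb R^{n\times n}$ with $\mu\ge0$, then $\langle G,DD^\top\rangle\ge2\gamma d+\frac\mu2\|A\|^2$.

(c) $\|A\|^2\ge4\|S^\top D\|^2$.

(d) If $G$ is symmetric, then $GS=0$, $GD=2\gamma D$ and $S^\top D=0$.

Part (b), which implies (4), and the balance identity behind (c) are from [4]. Part (d) appears in [5]. What we add is an a priori bound on $G$ over the entire stationary set.

### B. Exactness for General Convex Losses

Let $h^*=\inf_Uh(U)$, and define

$$\gamma_0=\inf_{t>0}\ \max_{\|v\|=1}\frac{\tilde f(tvv^\top)-h^*}{2t}. \tag{8}$$

A finite convex function is continuous, so $0\le\gamma_0<\infty$ whenever $h^*>-\infty$.

*Theorem 1:* Suppose that $h^*>-\infty$ and $\gamma>\gamma_0$. Then the penalty is exact for stationary points, local minimizers and global minimizers. Moreover, for all $X$ and $Y$,

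$$F(X,Y)\ge h^*+\frac{\gamma-\gamma_0}2\|X-Y\|^2. \tag{9}$$

The loss may be nondifferentiable and may grow arbitrarily fast. Its sublevel sets may be unbounded. The theorem applies to any method that converges to a stationary point, from any initialization. In particular, it applies to every stationary limit of Algorithm 1 in [1].

*Remark 1:* Suppose that, as in [4] and [6], a term $R(X)+R(Y)$ is added to (3). If $R$ is proper, closed, convex and minimized at $0$, then all stationary points still have $X=Y$ for $\gamma>\gamma_0$, with $\gamma_0$ unchanged. This covers norm penalties and nonnegativity constraints.

### C. Sharp Thresholds for Smooth Losses

*Assumption 2:* There are constants $0\le\mu\le L$, with $L>0$, for which $\tilde f$ is of one of the following types.

- *Type I:* $\tilde f$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^{n\times n}$.
- *Type II:* $\tilde f(Z)=\tilde f(\operatorname{sym}Z)$, and $\tilde f$ is $\mu$-strongly convex and $L$-smooth on $\mathbb S^n$.

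Symmetrizing a Type I loss gives a Type II loss with the same constants. When $\mu=0$, every Type II loss is also of Type I. We write

$$m=\frac{L+\mu}2,\qquad\rho=\frac{L-\mu}2,$$

so that $m^2-\rho^2=\mu L$.

In this subsection, Assumption 2 holds and (1) has a solution $Z^*$ of rank $r^*$. By optimality, $G^*=\nabla\tilde f(Z^*)$ is PSD and $G^*Z^*=0$. We begin with an elementary benchmark.

*Proposition 1:* Let $r\ge r^*$. If $2\gamma>\|G^*\|_2$, the penalty is exact for global minimizers. If $2\gamma<\|G^*\|_2$, and either $r>r^*$ or $\tilde f$ is of Type II, it is exact for neither global nor local minimizers.

The next two theorems determine how much must be added to $\frac12\|G^*\|_2$ to control the remaining stationary points and local minimizers. Define

$$\gamma_1=\frac12\|G^*\|_2+\frac\rho2\|Z^*\|. \tag{10}$$

*Theorem 2:* If $\gamma>\gamma_1$, then for every $r\ge1$ the penalty is exact for stationary points and for local minimizers.

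For $\tilde f(Z)=\frac12\|Z-M\|^2$ with $M$ symmetric, (10) gives $\gamma_1=\frac12[-\lambda_{\min}(M)]_+$. This is the threshold found for that loss in [4].

Local minimizers can require a smaller penalty. For $r^*\ge1$, define $\beta\in[0,\rho]$ and $\gamma_2$ by

$$\beta^2=\max_{1\le k\le r^*}\frac{\big[k\rho^2-[r-r^*+k]_+\,\mu^2\big]_+}{k+r\mu/L}, \tag{11}$$

$$\gamma_2=\frac12\|G^*\|_2+\frac\beta2\|Z^*\|. \tag{12}$$

*Theorem 3:* Let $\tilde f$ be of Type II, and let $r,r^*\ge1$. If $\gamma>\gamma_2$, the penalty is exact for local minimizers. If $\tilde f$ is also twice continuously differentiable, every point with $\nabla F=0$ and $\nabla^2F\succeq0$ has $X=Y$.

*Remark 2:* If $r\ge r^*$, then $r-r^*+k\ge rk/r^*$ for $k\le r^*$. The maximum in (11) is therefore attained at $k=r^*$, and

$$\beta^2=\frac{[r^*\rho^2-r\mu^2]_+}{r^*+r\mu/L}.$$

For $\mu>0$, this decreases with $r$ and vanishes once $r\ge\frac14(L/\mu-1)^2r^*$, the rank threshold of [8]. From then on, Proposition 1 shows that $\gamma_2$ is the exact threshold on every instance. For $\mu=0$, we have $\gamma_2=\gamma_1$ at every rank.

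*Theorem 4:* Fix $0\le\mu\le L$ with $L>0$, and fix $r\ge1$.

1) Let $Z^*\succeq0$ be nonzero and singular, and let $G^*\succeq0$ satisfy $G^*Z^*=0$. For each of the two types, there is a quadratic loss with solution $Z^*$ and gradient $G^*$ there, such that (3) has a stationary point with $X\ne Y$ for every $0<\gamma<\gamma_1$.

2) Let $r^*\ge1$ and $n\ge r+r^*+1$, and prescribe the values $\|G^*\|_2=\nu\ge0$ and $\|Z^*\|=\zeta>0$. For every $0<\gamma<\gamma_2$, there is a quadratic Type II loss with these parameters for which (3) has a local minimizer with $X\ne Y$.

### D. Setting of the Penalty Parameter

The thresholds (10) and (12) involve the unknown solution. To choose $\gamma$ in advance, one may use any symmetric matrix at which the gradient is PSD. This matrix need not be feasible for (1).

*Proposition 2:* Under Assumption 2, let $Z_0\in\mathbb S^n$ satisfy $G_0\equiv\nabla\tilde f(Z_0)\succeq0$. If

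$$2\gamma\ge\|G_0\|_2\quad\text{and}\quad2\gamma>\lambda_{\max}(G_0-mZ_0)+\rho\|Z_0\|, \tag{13}$$

then for every $r\ge1$ the penalty is exact for stationary points and for local minimizers.

Without smoothness, any $t>0$ and any lower bound on $h^*$ give an upper bound on $\gamma_0$ through (8).

## IV. Applications

Two of the problems in [1], where $\gamma$ is set heuristically, have the form

$$\tilde f(Z)=\langle C,Z\rangle+\frac\lambda2\sum_{(i,j)\in\Omega}(Z_{ij}-T_{ij})^2$$

with $C\succeq0$ and $\lambda>0$. We take $\Omega$ and $T$ symmetric, with $T$ zero outside $\Omega$. This loss is of Type I with $\mu=0$ and $L=\lambda$, and $\nabla\tilde f(T)=C$. Applying Proposition 2 with $Z_0=T$ gives the following.

*Corollary 1:* For this loss and every $r$, the penalty is exact for stationary points and for local minimizers if

$$\gamma>\frac12\|C\|_2+\frac\lambda4\big(\|T\|-\lambda_{\min}(T)\big).$$

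### A. Nonparametric Kernel Learning

Here $C$ is a graph Laplacian, and $T$ is the identity plus the adjacency matrix of the must-link graph. If that graph has $p$ edges and maximum degree $p_{\max}$, then $\|T\|^2=n+2p$ and $\lambda_{\min}(T)\ge1-p_{\max}$. It therefore suffices to take

$$\gamma>\frac12\|C\|_2+\frac\lambda4\big(\sqrt{n+2p}+p_{\max}-1\big).$$

### B. Matrix Completion

Here $C=I$, the set $\Omega$ lies in the two off-diagonal blocks, and $T=\begin{bmatrix}0&\tilde T\\\tilde T^\top&0\end{bmatrix}$, where $\tilde T$ holds the observed ratings. The loss is unbounded below on $\mathbb R^{n\times n}$, so (5) does not apply. Corollary 1 gives the condition

$$\gamma>\frac12+\frac\lambda4\big(\sqrt2\,\|\tilde T\|+\|\tilde T\|_2\big).$$

For global minimizers, the threshold does not depend on the data. The matrix $G^*-I$ has zero diagonal blocks, so its spectrum is symmetric about zero. If $Z^*\ne0$, then $G^*$ is PSD and singular, and hence $\|G^*\|_2=2$. By Proposition 1, the threshold for $r>r^*$ is exactly $\gamma=1$.

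## V. Conclusion

For a transpose-invariant convex loss, a finite Courant penalty is exact on the whole factor space as soon as the low-rank problem is bounded below. For smooth losses, we determined the worst-case threshold for stationary points and, after symmetrization, for local minimizers.

These results identify (3) with (2). They do not remove any spurious local minima that (2) itself may have. We have not treated equality at the thresholds. We also leave open the sharp local-minimizer threshold for Type I losses with $\mu>0$, for which Theorem 2 gives the upper bound $\gamma_1$.

## Appendix: Proofs

### A. Proof of Lemma 1

Equations (6) read $GY=-2\gamma D$ and $G^\top X=2\gamma D$.

(a) Pair the first equation with $X$ and the second with $Y$. Adding gives $2\langle G,Z\rangle=-2\gamma\langle D,X-Y\rangle=-4\gamma d$.

(b) We have

$$4\gamma d=\langle G^\top X-GY,D\rangle=\langle G,XD^\top-DY^\top\rangle=\langle G,2DD^\top-A\rangle.$$

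Since $Z^\top=Z-2A$, strong convexity gives

$$\tilde f(Z)=\tilde f(Z^\top)\ge\tilde f(Z)-2\langle G,A\rangle+2\mu\|A\|^2.$$

Thus $\langle G,A\rangle\ge\mu\|A\|^2$, and (b) follows.

(c) The matrix $X^\top GY$ equals both $-2\gamma X^\top D$ and $2\gamma D^\top Y$. Hence $S^\top D+D^\top S=0$, and so

$$\langle DS^\top,SD^\top\rangle=\operatorname{tr}\big((D^\top S)^2\big)=-\|S^\top D\|^2.$$

It follows that $\|A\|^2=\|DS^\top+SD^\top\|^2+4\|S^\top D\|^2$.

(d) Adding and subtracting the two equations gives $GS=0$ and $GD=2\gamma D$. Then $2\gamma S^\top D=S^\top GD=0$. ∎

### B. Proof of Theorem 1 and Remark 1

For $t>0$, put $c_t=\max_{\|v\|=1}(\tilde f(tvv^\top)-h^*)/t$, so that $\inf_tc_t=2\gamma_0$. A PSD matrix $P$ of trace one is a convex combination of matrices $vv^\top$ with $\|v\|=1$. Therefore

$$\tilde f(tP)\le h^*+tc_t. \tag{14}$$

*Step 1: A lower bound on $F$.* Take any $(X,Y)$ with $d>0$. Set $P=DD^\top/d$ and $S_t=\sqrt{t/(t+d)}\,S$. By (7),

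$$S_tS_t^\top=\frac t{t+d}\operatorname{sym}Z+\frac d{t+d}\,tP.$$

Assumption 1 gives $\tilde f(\operatorname{sym}Z)\le\tilde f(Z)$. Convexity and (14) then yield

$$(t+d)\,h(S_t)\le t\tilde f(Z)+d\,(h^*+tc_t).$$

Since $h^*\le h(S_t)$, we obtain

$$F(X,Y)\ge h(S_t)+(2\gamma-c_t)\,d. \tag{15}$$

This also holds when $d=0$. Bounding $h(S_t)$ below by $h^*$ and optimizing over $t$ proves (9). As $F(U,U)=h(U)$, exactness for global minimizers follows.

*Step 2: Stationary points.* Let $(X,Y)$ be stationary, and let $P$ be any PSD matrix of trace one. By (14), the subgradient inequality, Lemma 1(a) and (9),

$$\begin{aligned}h^*+tc_t&\ge\tilde f(Z)+\langle G,tP-Z\rangle\\&=F(X,Y)+t\langle G,P\rangle\ \ge\ h^*+t\langle G,P\rangle.\end{aligned}$$

Hence $\langle G,P\rangle\le2\gamma_0<2\gamma$. If $d>0$, the choice $P=DD^\top/d$ contradicts Lemma 1(b). Thus $X=Y$.

*Step 3: Local minimizers.* A local minimizer of $F$ is stationary, so it has the form $(U,U)$. Then $U$ locally minimizes $h$. Conversely, let $U$ locally minimize $h$, and fix $t$ with $c_t<2\gamma$. As $(X,Y)\to(U,U)$, we have $S_t\to U$. Thus (15) gives $F(X,Y)\ge h(U)$ near $(U,U)$.

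*Remark 1.* The left sides of (6) now gain terms $\xi\in\partial R(X)$ and $\xi'\in\partial R(Y)$, respectively. Since $\partial R$ is monotone and $0\in\partial R(0)$, the quantities $\langle\xi,X\rangle$, $\langle\xi',Y\rangle$ and $\langle\xi-\xi',D\rangle$ are nonnegative. The computations in Lemma 1 then give $\langle G,Z\rangle\le-2\gamma d$ and $\langle G,DD^\top\rangle\ge2\gamma d$. These inequalities suffice for Step 2, with $F$ still denoting the unregularized objective. ∎

### C. Proof of Proposition 1

Convexity and $\langle G^*,Z^*\rangle=0$ give

$$F(X,Y)\ge\tilde f(Z^*)+\langle G^*,SS^\top\rangle+\langle2\gamma I-G^*,DD^\top\rangle.$$

Since $r\ge r^*$, we can write $Z^*=UU^\top$, and the value $\tilde f(Z^*)$ is attained at $(U,U)$. This proves the first claim.

For the second, let $v$ be a unit top eigenvector of $G^*$. Let $q\in\mathbb R^r$ be a unit vector, chosen with $Uq=0$ if $r>r^*$. Under either hypothesis, the point $S=U$, $D=\epsilon vq^\top$ has

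$$F=\tilde f(Z^*-\epsilon^2vv^\top)+2\gamma\epsilon^2=\tilde f(Z^*)+(2\gamma-\|G^*\|_2)\epsilon^2+o(\epsilon^2).$$

So $U$ minimizes $h$ globally, while $(U,U)$ is not a local minimizer of $F$. ∎

### D. Proof of Proposition 2 and Theorem 2

We use a standard inequality [13, Ths. 2.1.5 and 2.1.12]. Consider a $\mu$-strongly convex, $L$-smooth function on a Euclidean space. If $E$ is the difference of two points and $\Delta$ is the difference of the gradients there, then

$$\|\Delta\|^2-2m\langle\Delta,E\rangle+\mu L\|E\|^2\le0. \tag{16}$$

*Lemma 2:* If $U$ locally minimizes $h$ and $\nabla\tilde f(UU^\top)\prec2\gamma I$, then $(U,U)$ locally minimizes $F$.

*Proof:* By Assumption 1,

$$F\ge\tilde f(SS^\top-DD^\top)+2\gamma d\ge h(S)+\langle2\gamma I-\nabla\tilde f(SS^\top),DD^\top\rangle.$$

By continuity of the gradient, the right side is at least $h(U)$ when $S$ is near $U$. ∎

By Lemma 2, it suffices to prove that under (13) every stationary point has $D=0$ and $G\prec2\gamma I$. Suppose that some stationary point violates this.

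Let $W=Z$ for Type I and $W=\operatorname{sym}Z$ for Type II. In both cases, $G=\nabla\tilde f(W)$ and $\langle G,W\rangle=-2\gamma d$.

*Step 1: A test matrix.* We claim that there are a PSD matrix $P$ of trace one and a number $w\ge0$ such that

$$\langle W,P\rangle\le w,\qquad\langle G,P\rangle\ge2\gamma+2\mu w. \tag{17}$$

If $D\ne0$, take $P=DD^\top/d$ and $w=\|S^\top D\|^2/d$. The first inequality follows from (7). For Type I, the second follows from Lemma 1(b) and (c). For Type II, $G$ is symmetric, so Lemma 1(d) gives $w=0$ and $\langle G,P\rangle=2\gamma$.

If $D=0$, then $G$ is symmetric and has a unit eigenvector $v$ with eigenvalue at least $2\gamma$. Since $GS=0$, we have $S^\top v=0$. Take $P=vv^\top$ and $w=0$.

*Step 2: The curvature inequality.* Put $E=W-Z_0$ and $\Delta=G-G_0$. Since $0\preceq G_0\preceq2\gamma I$,

$$\langle\Delta,W\rangle=-2\gamma d-\langle G_0,SS^\top\rangle+\langle G_0,DD^\top\rangle\le0.$$

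Consequently,

$$\|\Delta\|^2-2m\langle\Delta,E\rangle\ge\|\Delta+mZ_0\|^2-m^2\|Z_0\|^2.$$

Let $\theta=\mu L/m^2\in[0,1]$, so that $(1-\theta)m^2=\rho^2$. The left side of (16) equals

$$(1-\theta)\big(\|\Delta\|^2-2m\langle\Delta,E\rangle\big)+\theta\|\Delta-mE\|^2.$$

Hence

$$(1-\theta)\|\Delta+mZ_0\|^2+\theta\|\Delta+mZ_0-mW\|^2\le\rho^2\|Z_0\|^2.$$

By convexity of the squared norm,

$$\|\Delta+mZ_0-\theta mW\|\le\rho\|Z_0\|. \tag{18}$$

*Step 3: The contradiction.* Note that $\|P\|\le1$ and $\theta m=2\mu L/(L+\mu)\le2\mu$. Pairing the matrix in (18) with $P$ and using (17) gives

$$\begin{aligned}\rho\|Z_0\|&\ge\langle G,P\rangle-\theta m\langle W,P\rangle-\langle G_0-mZ_0,P\rangle\\&\ge2\gamma-\lambda_{\max}(G_0-mZ_0).\end{aligned}$$

This contradicts (13) and proves Proposition 2. Theorem 2 is the case $Z_0=Z^*$, because $\lambda_{\max}(G^*-mZ^*)\le\|G^*\|_2$. ∎

### E. Proof of Theorem 3

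Put $W=SS^\top-DD^\top$ and $G=\nabla\tilde f(W)$. Call a stationary point *admissible* if, for each fixed $H$, replacing $S$ by $S+\epsilon H$ changes $F$ by at least $-o(\epsilon^2)$. The following points are admissible:

- local minimizers of $F$;
- points with $\nabla F=0$ and $\nabla^2F\succeq0$;
- pairs $(U,U)$ with $U$ a local minimizer of $h$.

We show that every admissible point has $G\preceq2\gamma_2I$. Since $GD=2\gamma D$ and $\gamma>\gamma_2$, this forces $D=0$. Together with Lemma 2, it proves the theorem.

*Step 1: A lower bound on $G$.* This step uses a standard perturbation (see, e.g., [8], [9]). Let $\sigma=\lambda_{\min}(S^\top S)$, and choose a unit vector $q$ with $\|Sq\|^2=\sigma$. Let $u$ be a unit eigenvector of $G$ with negative eigenvalue. Then $S^\top u=0$, because $GS=0$.

Replacing $S$ by $S+\epsilon uq^\top$ changes $W$ by $\epsilon(Squ^\top+uq^\top S^\top)+\epsilon^2uu^\top$. This matrix has squared norm $2\sigma\epsilon^2+\epsilon^4$. By smoothness, $F$ changes by at most $(u^\top Gu+L\sigma)\epsilon^2+L\epsilon^4/2$. Admissibility therefore gives

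$$G\succeq-L\sigma I. \tag{19}$$

*Step 2: Matching the spectra.* By Lemma 1(d), $W$ and $G$ commute. Take a common orthonormal eigenbasis $u_i$, with eigenvalues $z_i$ and $g_i$. The ranges of $S$ and $D$ are orthogonal, so

$$z_i>0\ \Rightarrow\ g_i=0,\qquad z_i<0\ \Rightarrow\ g_i=2\gamma.$$

If $\sigma>0$, exactly $r$ of the $z_i$ are positive, and each of these is at least $\sigma$.

Similarly, $Z^*$ and $G^*$ have a common orthonormal eigenbasis $u_j^*$. Their eigenvalues satisfy $z_j^*,g_j^*\ge0$ and $z_j^*g_j^*=0$.

Let $\phi(a,\delta)=\delta^2-2ma\delta+\mu La^2$. Apply (16) to $E=W-Z^*$ and $\Delta=G-G^*$, and expand in the orthonormal basis $u_iu_j^{*\top}$. This gives

$$\sum_{i,j}(u_i^\top u_j^*)^2\,\phi(z_i-z_j^*,\,g_i-g_j^*)\le0.$$

The weights form a doubly stochastic matrix. By Birkhoff's theorem, this matrix is a convex combination of permutation matrices, so the inequality holds for at least one permutation. Relabel the $u_j^*$ accordingly, and set

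$$a_i=z_i-z_i^*,\qquad\delta_i=g_i-g_i^*,\qquad\psi_i=\phi(a_i,\delta_i)+\beta^2(z_i^*)^2.$$

Then

$$\sum_i\psi_i\le\beta^2\|Z^*\|^2. \tag{20}$$

*Step 3: Scalar estimates.* Let $N=\mu L+\beta^2$. This is positive, since $\beta=L/2$ when $\mu=0$. We divide the indices into four classes.

$J_1$ consists of the indices with $z_i>0$ and $z_i^*>0$. Here $\delta_i=0$, and minimizing over $z_i^*$ gives

$$\psi_i=\mu L(z_i-z_i^*)^2+\beta^2(z_i^*)^2\ge\frac{\mu L\beta^2z_i^2}N\ge\frac{\mu L\beta^2\sigma^2}N.$$

$J_2$ consists of the indices with $z_i>0$ and $z_i^*=0$. Here $\delta_i\le0$ and $a_i=z_i$, so

$$\psi_i\ge\mu L\sigma^2=\frac{(\mu L\beta^2+\mu^2L^2)\sigma^2}N.$$

$J_3$ consists of the indices with $g_i<0$ and $z_i^*>0$. Here $z_i=g_i^*=0$. Minimizing over $z_i^*$, and then using $m^2-N=\rho^2-\beta^2\ge0$ and (19), gives

$$\psi_i=g_i^2+2mg_iz_i^*+N(z_i^*)^2\ge-\frac{(\rho^2-\beta^2)g_i^2}N\ge-\frac{(\rho^2-\beta^2)L^2\sigma^2}N.$$

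$J_4$ consists of all other indices. These have $z_i\le0$, and so $a_i\le0$. There are three possibilities:

- if $z_i<0$, then $\delta_i\ge2\gamma-\|G^*\|_2>0$;
- if $z_i=0<z_i^*$, then $\delta_i=g_i\ge0$;
- if $z_i=z_i^*=0$, then $a_i=0$.

In each case $a_i\delta_i\le0$, so $\psi_i\ge\delta_i^2$.

*Step 4: Counting.* Let $k=|J_3|\le r^*$. If $\sigma>0$, then $|J_1|+|J_2|=r$ and $|J_1|\le r^*-k$. Thus $|J_2|\ge[r-r^*+k]_+$, and

$$\sum_{i\in J_1\cup J_2\cup J_3}\psi_i\ge\frac{L^2\sigma^2}N\Big(\big(k+\tfrac{r\mu}L\big)\beta^2+[r-r^*+k]_+\mu^2-k\rho^2\Big)\ge0. \tag{21}$$

The last inequality follows from (11) when $k\ge1$, and is immediate when $k=0$. If $\sigma=0$, the sum is nonnegative term by term.

Combining (20) and (21) gives $\sum_{i\in J_4}\delta_i^2\le\beta^2\|Z^*\|^2$. Hence $g_i\le\|G^*\|_2+\beta\|Z^*\|=2\gamma_2$ for $i\in J_4$. All other indices have $g_i\le0$. Thus $G\preceq2\gamma_2I$. ∎

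### F. Proof of Theorem 4

Write $\nu=\|G^*\|_2$ and $\zeta=\|Z^*\|$.

*Part 1.* We construct a stationary point with opposite factors, a family also studied in [4]. Choose a unit vector $v$ with $Z^*v=0$ and $G^*v=\nu v$. If $\nu>0$, any top eigenvector of $G^*$ will do. If $\nu=0$, take a null vector of $Z^*$.

The matrices $V=vv^\top$ and $\hat Z=Z^*/\zeta$ are orthonormal. With $E=Z-Z^*$, define

$$\tilde f(Z)=\langle G^*,E\rangle+\frac m2\|E\|^2-\rho\,\langle\hat Z,E\rangle\langle V,E\rangle.$$

This loss is transpose invariant, and its Hessian eigenvalues lie in $\{\mu,m,L\}$. It is therefore of Type I. Its gradient at $Z^*$ is $G^*$, so $Z^*$ solves (1).

At $Z=-yV$, the gradient is the symmetric matrix

$$G=G^*+(\rho y-m\zeta)\hat Z+(\rho\zeta-my)V,$$

and $Gv=(2\gamma_1-my)v$. Take $y=2(\gamma_1-\gamma)/m>0$ and any unit vector $q\in\mathbb R^r$. Then $X=-Y=\sqrt y\,vq^\top$ satisfies (6). The same pair is stationary for the Type II loss $\tilde f(\operatorname{sym}Z)$.

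*Part 2, when $2\gamma<\nu$.* Take any $Z^*,G^*\succeq0$ with $G^*Z^*=0$ and the prescribed parameters, and choose $v$ as above. Let

$$\tilde f(Z)=\langle G^*,E\rangle+\frac L2\|E\|^2,\qquad E=\operatorname{sym}Z-Z^*.$$

On a sublevel set of $F$, both $D$ and $SS^\top-DD^\top$ are bounded. So $F$ has a global minimizer. At any point with $D=0$, we have $v^\top Gv=\nu+L\|S^\top v\|^2>2\gamma$, and moving to $D=\epsilon vq^\top$ lowers $F$ for small $\epsilon$. The minimizer therefore has $X\ne Y$.

*Part 2, when $2\gamma\ge\nu$.* Put $b=2\gamma-\nu$, so that $0\le b<\beta\zeta$. In particular, $\beta>0$.

Choose a maximizer $k$ in (11) with $k\ge r^*-r$. This is possible because the fraction is nondecreasing for $k\le r^*-r$. If $\mu=0$, all $k$ are maximizers and we take $k=r^*$. Define $z,g,z^*,g^*\in\mathbb R^n$ by the following table, with all other entries zero.

| Indices | Number | $z_i$ | $g_i$ | $z_i^*$ | $g_i^*$ |
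|---|---|---|---|---|---|
| $J_1$ | $r^*-k$ | $\sigma+\epsilon$ | $0$ | $\mu L\sigma/N$ | $0$ |
| $J_2$ | $r-r^*+k$ | $\sigma+\epsilon$ | $0$ | $0$ | $0$ |
| $J_3$ | $k$ | $0$ | $-L\sigma$ | $mL\sigma/N$ | $0$ |
| $\{n\}$ | $1$ | $-\epsilon$ | $2\gamma$ | $0$ | $\nu$ |

Here $N=\mu L+\beta^2$, and $\sigma>0$ is chosen so that $\|z^*\|=\zeta$. The table uses $r+k+1\le n$ indices, and $z^*$ has exactly $r^*$ positive entries.

Let $a=z-z^*$ and $\delta=g-g^*$. At $\epsilon=0$, the estimates for $J_1,J_2,J_3$ in the previous proof are equalities, and the sum in (21) is zero. Hence

$$\|\delta-ma\|^2-\rho^2\|a\|^2=\sum_i\phi(a_i,\delta_i)=b^2-\beta^2\zeta^2<0.$$

Fix $\epsilon>0$ small enough that $\|\delta-ma\|<\rho\|a\|$ still holds. Let $H$ be a symmetric orthogonal matrix that maps $a$ to a nonnegative multiple of $\delta-ma$. A Householder reflection or the identity does this, and if $\delta=ma$ we simply take $H=I$. Then

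$$M=mI+\frac{\|\delta-ma\|}{\|a\|}H$$

satisfies $\mu I\preceq M\preceq LI$ and $Ma=\delta$.

Set $Z^*=\operatorname{Diag}(z^*)$ and $G^*=\operatorname{Diag}(g^*)$. With $E=\operatorname{sym}Z-Z^*$, define

$$\tilde f(Z)=\langle G^*,E\rangle+Q(E),\qquad Q(E)=\frac12\operatorname{diag}(E)^\top M\operatorname{diag}(E)+\frac L2\sum_{i\ne j}E_{ij}^2.$$

This is a Type II loss with solution $Z^*$ and the prescribed parameters. Its gradient at $\bar W=\operatorname{Diag}(z)$ is $G=\operatorname{Diag}(g)$.

Let $\bar S$ equal $\sqrt{\sigma+\epsilon}\,I_r$ in the rows $J_1\cup J_2$ and zero elsewhere. Let $\bar D$ have the single nonzero entry $\bar D_{n1}=\sqrt\epsilon$. Then $\bar S\bar S^\top-\bar D\bar D^\top=\bar W$ and $\langle G,\bar W\rangle=-2\gamma\|\bar D\|^2$. Write $\bar F$ for the objective at this point. Since $\tilde f$ is quadratic, every $(S,D)$ satisfies

$$F-\bar F=\langle G,SS^\top\rangle+\langle2\gamma I-G,DD^\top\rangle+Q(SS^\top-DD^\top-\bar W).$$

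Let the subscript $0$ select the rows $J_1\cup J_2$, and the subscript $3$ the rows $J_3$. We have $G\preceq2\gamma I$, and $G$ is negative only on $J_3$. Discarding nonnegative terms gives

$$F-\bar F\ge L\Big(-\sigma\|S_3\|^2+\sigma\|D_3\|^2+\|S_3S_0^\top-D_3D_0^\top\|^2\Big). \tag{22}$$

Fix $\eta\in(0,1)$ with $(1-\eta)(\sigma+\epsilon)>\sigma$. Near $(\bar S,\bar D)$, we have $(1-\eta)S_0^\top S_0\succeq\sigma I$ and $\|D_0\|_2^2\le\eta\sigma$. Therefore

$$\begin{aligned}\|S_3S_0^\top-D_3D_0^\top\|^2&\ge(1-\eta)\|S_3S_0^\top\|^2-\eta^{-1}\|D_3D_0^\top\|^2\\&\ge\sigma\|S_3\|^2-\sigma\|D_3\|^2.\end{aligned}$$

By (22), $F\ge\bar F$ in a neighborhood of $(\bar S,\bar D)$. This point is thus a local minimizer, and it has $X-Y=2\bar D\ne0$. ∎
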